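# A Universal Alternative Theorem for Second-Order Cone and Semidefinite Systems

Claude

*Autonomous unpublished manuscript*

An alternative theorem turns the incompatibility of one system into the compatibility of another. We prove that second-order cone systems, and likewise semidefinite systems, can express much more. Suppose that a property of real data is decided in polynomial time by an algorithm that performs exact arithmetic, branches, and solves such systems, using their least-norm solutions as coefficients of later ones. Then the property and its negation are each equivalent to the compatibility of a single system of the same kind, of polynomial size, with coefficients affine in the data. No constraint qualification is needed. In particular, polynomial-time Turing reductions to either feasibility problem can be replaced by many-one reductions. As an application, we consider multiobjective programs whose directional derivatives are given by Euclidean norms or largest eigenvalues. For rational data, checking that the multiplier cone is closed is polynomially equivalent to checking Slater's condition.

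*Keywords:* Alternative theorems, sublinear functions, second-order cone programming, semidefinite programming, real computation, closedness of the multiplier cone

*2020 Mathematics Subject Classification:* 90C22, 90C46, 90C60, 68Q15

## 1. Introduction

Multiplier rules rest on the possibility of replacing the statement that a system has no solution by the statement that another system has one. For linear systems this is always possible. For sublinear systems the classical form of the replacement requires a hypothesis.

Jiménez and Novo [9] proved theorems of Gordan and Motzkin type for sublinear functions, and deduced Kuhn-Tucker conditions for directionally differentiable multiobjective programs. For these conditions they assume either a Slater condition or the closedness of a cone of multipliers. They observe that closedness is more general, while the Slater condition is simpler to check [9, Remark 4.2]. This suggests two questions. Which statements about the data, besides incompatibility, can be turned into the compatibility of one small system? Is closedness one of them?

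Ramana [15] showed that the incompatibility of a semidefinite system is equivalent, without qualification, to the compatibility of another one of polynomial size. Hu [8] recently proved the same for second-order cone systems. See [10, 13] for general cones and for the connection with the facial reduction of Borwein and Wolkowicz [5]. For rational data, Tarasov and Vyalyi [18] reduced the comparison of two numbers given by arithmetic circuits to semidefinite feasibility, and Meiburg [11] showed that strict and ordinary feasibility are equivalent problems.

These results do not cover a sequence of systems in which the solution of one supplies the coefficients of the next. Written as one problem, such a sequence contains products of unknowns and is not convex. The known criterion for closedness [12] leads to a sequence of this type.

In this work we show that every such sequence of second-order cone or semidefinite systems, with least-norm solutions passed forward, can be replaced exactly by one system of the same kind and of polynomial size. The main idea is to store a real number in an extreme ray of a cone. The number can then serve as a coefficient any number of times, without repeating the constraints that produced it.

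Section 2 fixes the notations. In Section 3 we prove the general alternative theorem (Theorem 3.8). We also show that a semialgebraic sublinear function, together with its subdifferential, simulates arithmetic in polynomial size if and only if it is not polyhedral (Theorem 3.4).

Finally, in Section 4, we apply these results to the hypotheses of [9], when the derivatives are given by Euclidean norms or largest eigenvalues. For real data, closedness becomes the compatibility of one system. For rational data, checking it is polynomially equivalent to checking the Slater condition. The same argument applies to the singularity degree, whose complexity is raised as an open question by Pataki [14, Section 3].

## 2. Notations

We write $\operatorname{cl}$, $\operatorname{ri}$, $\operatorname{co}$, $\operatorname{cone}$ and $\operatorname{lin}$ for the closure, relative interior, convex hull, generated cone and linear span. The adjoint of a linear map $A$ is $A^T$. The dual of a cone $C$ is
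$$C^+=\{c:\ \langle c,y\rangle\ge0\ \ \forall y\in C\}.$$
Sublinear functions are finite, so $g(v)=\operatorname{Max}\{\langle\xi,v\rangle:\xi\in\partial g(0)\}$. We call $g$ polyhedral if it is the maximum of finitely many linear functions.

Three families of cones are considered:

- $\mathcal L$ consists of $\mathbb R_+$ and the Lorentz cones $L^d=\{(t,v)\in\mathbb R\times\mathbb R^{d-1}:\|v\|\le t\}$.
- $\mathcal S$ consists of the cones of positive semidefinite symmetric matrices, with the trace inner product.
- $\mathcal K(g)$, for $g$ sublinear, consists of $\mathbb R_+$, $\{(v,t):g(v)\le t\}$ and $\{(\xi,\mu):\mu\ge0,\ \xi\in\mu\,\partial g(0)\}$. The last two cones are dual to each other, up to the sign of $\xi$.

A semidefinite condition of order two is a condition over $L^3$, after a rational change of variables. Also, $\|v\|\le t$ is equivalent to $\begin{pmatrix}t&v^T\\ v&tI\end{pmatrix}\succeq0$.

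**Definition 2.1.** Let $\mathcal K$ be one of these families. A *homogeneous system over $\mathcal K$ with parameter $a\in\mathbb R^N$* has finitely many real unknowns $y_k$ and finitely many constraints of two types:

(*a*) a list of unknowns belongs to a cone of $\mathcal K$;

(*b*) a sum of terms of the form $c\,y_k$ or $c\,a_iy_k$, with constants $c$, is zero.

If constant terms are also allowed in (*b*), we speak simply of a *system*. Its *size* is the number of unknowns and terms plus the dimensions of the cones that occur.

Inequalities and linear expressions inside cone conditions are abbreviations, removed by adding unknowns. For fixed $a$, a system has the form $Ay+b\in K$, where $K$ is a product of cones of $\mathcal K$. We denote by $\operatorname{FEAS}(\mathcal K)$ the problem of deciding its compatibility when $A$ and $b$ are rational and written in binary.

**Definition 2.2.** A homogeneous system with two distinguished unknowns $(z,w)$ *represents* $\varphi:\Omega\subset\mathbb R^N\to\mathbb R$ if, for every $a\in\Omega$, the projection of its solution set on $(z,w)$ is the line
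$$\{(z,\varphi(a)z):\ z\in\mathbb R\}.$$

After adding $z=1$, such a system is compatible and $w=\varphi(a)$ in all its solutions. To construct a representation it suffices to obtain the half-line $z\ge0$, since the difference of two copies then gives the line.

**Definition 2.3.** A *circuit* with input $a\in\mathbb R^N$ and $s$ gates is a sequence $x_1,\dots,x_{N+s}$. Here $x_i=a_i$ for $i\le N$, and each later $x_i$ is obtained by applying a gate to earlier values. The gates are:

(*a*) *Arithmetic gates:* the constant $1$, the operations $+,-,\times,\div$, and the step function $H$, with $H(x)=1$ for $x>0$ and $H(x)=0$ otherwise.

(*b*) *Test gates:* for a specified product $K$ of cones of $\mathcal K$, the arguments are the entries of $A$ and $b$. The value is $1$ if $Ay+b\in K$ is compatible and $0$ otherwise.

(*c*) *Solution gates:* the arguments are as in (*b*) and must define a compatible system. The value is a specified coordinate of its solution of least Euclidean norm.

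The circuit computes $x_{N+s}$. Its domain is the set of inputs for which all its gates are defined. Its size counts inputs, gates and arguments.

A *real algorithm with calls to $\mathcal K$* is a machine over $\mathbb R$ in the sense of [3], with rational constants, which can also write down a system over $\mathcal K$ and receive the values in (*b*) and (*c*).

An algorithm that stops in $T\ge N$ steps unfolds into a circuit that can be constructed in time polynomial in $T$. This is the standard simulation [3, Chapter 18]: the configuration is updated $T$ times, and each branching becomes an expression $\beta x+(1-\beta)y$ with $\beta\in\{0,1\}$. To include calls, pad them with zeros to one format with $T$ unknowns, using $T$ copies of $L^T$ or one matrix of order $T$. To make the domain all of $\mathbb R^N$, replace each divisor $y$ by $y+1-H(y^2)$, and multiply $b$ by the result of the test before each solution gate.

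Finally, let $K\subset V$ be a product of Lorentz and semidefinite cones. The space $V$ carries a commutative Jordan product with unit $e$, given on the factors by
$$(t,v)\circ(t',v')=(tt'+\langle v,v'\rangle,\ tv'+t'v),\qquad X\circ Y=\tfrac12(XY+YX).$$
We fix the coordinate basis $e_1,\dots,e_d$ of $V$. For $u\in K$, put $F(u)=K\cap u^\perp$. The following facts are standard consequences of the spectral and Peirce decompositions [7].

(J1) $K^+=K$ and $\langle x\circ y,z\rangle=\langle y,x\circ z\rangle$. If $x,u\in K$ are orthogonal, then $x\circ u=0$.

(J2) $F(u)^\perp=u\circ V$ and $F(u)^+=K+u\circ V$. The orthogonal projection $\kappa(u)$ of $e$ on $(u\circ V)^\perp$ belongs to $\operatorname{ri}F(u)$.

## 3. Alternative Theorems

In this section we first show how representations can be composed at additive cost. We then represent the arithmetic gates and, lastly, the test and solution gates.

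Direct substitution is too expensive. A value that occurs twice as a coefficient needs two copies of its representation, so the size can double at every gate. The following device avoids this.

A *cell* over $\mathcal K$ is a pair of homogeneous systems sharing a block of unknowns $U$. The first, $W(x)$, has one parameter $x$. The second, $R(U,z,w)$, has no parameter. Both may have auxiliary unknowns, and we say that they hold if these can be chosen suitably. For every $x\in\mathbb R$ we require:

(c1) If $U$ satisfies $W(x)$ and $R(U,z,w)$ holds, then $w=xz$.

(c2) Some $U_x$ satisfies $W(x)$ and has this property: for each $z\in\mathbb R$, $R(\lambda U_x,z,xz)$ holds for all sufficiently large $\lambda$.

**Lemma 3.1.**

*(i) The following conditions on a symmetric matrix $U$ of order two form a cell over $\mathcal L$ and over $\mathcal S$:*
$$W(x):\ \ U\begin{pmatrix}x\\-1\end{pmatrix}=0,\qquad\qquad R(U,z,w):\ \ U\pm\begin{pmatrix}z&w\\ w&r\end{pmatrix}\succeq0. \tag{1}$$

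*(ii) If a sublinear function $g$ is strictly convex on some nondegenerate segment, there is a cell over $\mathcal K(g)$.*

**Proof.** (i) Let $k=(x,-1)^T$, and let $Z$ be the second matrix in $R$. Since $Uk=0$, both numbers $\pm k^TZk$ are nonnegative. Hence $k^T(U+Z)k=0$. As $U+Z\succeq0$, we get $(U+Z)k=0$, so $Zk=0$ and $w=xz$. For (c2) take
$$U_x=\begin{pmatrix}1&x\\x&x^2\end{pmatrix},\qquad Z=zU_x,\qquad\lambda\ge|z|.$$

(ii) Let $\psi(x)=g(p+xq)$ be strictly convex on $[-1,1]$, and put
$$E=\{(\lambda,\alpha,\tau):\ |\alpha|\le\lambda,\ g(\lambda p+\alpha q)\le\tau\}.$$
Suppose first that $|x|\le1$. For $U=(\lambda,\alpha,\tau)$ define
$$W_0(x):\quad U\in E,\quad\alpha=x\lambda,\quad\xi\in\lambda\,\partial g(0),\quad\tau=\langle\xi,p\rangle+x\langle\xi,q\rangle,$$
$$R_0(U,z,w):\quad U\pm(z,w,r)\in E.$$
The first system gives $\lambda\psi(x)\le\tau\le\lambda\psi(x)$. Thus $U=\lambda U_x$, where $U_x=(1,x,\psi(x))$. The point $U_x$ does satisfy $W_0(x)$: take $\xi\in\partial g(0)$ with $\langle\xi,p+xq\rangle=\psi(x)$. Property (c2) follows with $r=z\psi(x)$.

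For (c1), write the two points in $R_0$ as $(\lambda_\pm,\lambda_\pm x_\pm,\tau_\pm)$ with $|x_\pm|\le1$, taking $x_\pm=x$ when $\lambda_\pm=0$. Then
$$\sum\lambda_\pm=2\lambda,\qquad\sum\lambda_\pm x_\pm=2\lambda x,\qquad\sum\lambda_\pm\psi(x_\pm)\le2\lambda\psi(x).$$
Strict convexity forces $x_+=x_-=x$. Subtracting the two points gives $w=xz$.

For arbitrary $x$, store the two numbers $x'=1/(1+x^2)$ and $x''=x/(1+x^2)$ of $[-1,1]$. That is, let $W(x)$ consist of $W_0(x')$ and $W_0(x'')$, with blocks $U'$ and $U''$. This is a system with parameter $x$, because
$$y'=x'y\iff\exists\eta:\ \eta=xy',\ y'+x\eta=y,$$
and $y'=x''y$ is obtained by replacing the last $y$ by $xy$. Let $R$ consist of $R_0(U',w,\zeta)$ and $R_0(U'',z,\zeta)$. These impose $x'w=\zeta=x''z$, and $x'w=x''z$ is equivalent to $w=xz$. Both properties follow. □

**Theorem 3.2.** *Suppose that $\mathcal K$ has a cell. Consider a circuit with $N$ inputs and arbitrary gates, in which the gate producing $x_i$ is represented over $\mathcal K$ by a system $\Sigma_i$ of size $s_i$. Then the function of the circuit is represented on its domain by a system over $\mathcal K$ of size at most*
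$$C\Big(N+\sum_i s_i\Big),$$
*where $C$ depends only on the cell. The parameter $a_i$ occurs only in one copy of $W(a_i)$.*

**Proof.** The system has one stage for each $x_i$, with its own block $U_i$. For $i\le N$, stage $i$ is $W(a_i)$. For $i>N$, start with a copy of $W(x)$ and make two substitutions.

1) Replace each product $xy$ in this copy by a new unknown $y'$. Attach a new copy of $\Sigma_i$ whose distinguished unknowns are set equal to $(y,y')$.

2) The parameters of these copies of $\Sigma_i$ are values $x_j$ with $j<i$. Replace each product $x_j\eta$ in them by a new unknown $\eta'$, and attach a new copy of $R(U_j,\eta,\eta')$.

Finally, attach $R(U_{N+s},z,w)$. Since $W$ and $R$ are fixed, stage $i>N$ has size $O(s_i)$, and it contains no parameter.

Fix $a$ in the domain of the circuit, and let $x_i$ be the true values. We claim that in every solution $U_i$ satisfies $W(x_i)$. This is clear for $i\le N$. Suppose it holds for all $j<i$. By (c1), $\eta'=x_j\eta$ in each substitution 2) of stage $i$. The copies of $\Sigma_i$ therefore hold with their true parameters. They give $y'=x_iy$ in each substitution 1), which proves the claim. A last use of (c1) gives $w=x_{N+s}z$.

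Conversely, let $z\in\mathbb R$ and $w=x_{N+s}z$. We assign the unknowns stage by stage, in *decreasing* order of $i$.

The block $U_i$ is read by finitely many systems $R(U_i,\eta,\eta')$, which belong to later stages or to the final attachment. When we reach stage $i$, their pairs have already been fixed, with $\eta'=x_i\eta$. By (c2), all of them hold for $U_i=\lambda_iU_{x_i}$ if $\lambda_i$ is large enough. By homogeneity, this $U_i$ extends to a solution of $W(x_i)$.

If $i>N$, put $y'=x_iy$ in 1). Each pair $(y,x_iy)$ extends to a solution of its copy of $\Sigma_i$ with the true parameters. Now put $\eta'=x_j\eta$ in 2). The corresponding copies of $R$ will be satisfied when stage $j<i$ is reached. After stage $1$, all constraints hold. □

**Lemma 3.3.** *Each arithmetic gate is represented by a system of linear equations and inequalities of constant size.*

**Proof.** For $1$, $x\pm y$ and $x/y$ with $y\ne0$, use respectively
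$$w=z,\qquad w=xz\pm yz,\qquad yw=xz.$$
For $xy$ use $\eta=xz$, $w=y\eta$. For $H(x)$ use
$$\eta,\gamma,w\ge0,\qquad w=x\eta,\qquad x\gamma\le0,\qquad z=w+\gamma.$$
If $x>0$, then $\gamma=0$ and $w=z\ge0$ is arbitrary. If $x\le0$, then $w=0$ and $z=\gamma\ge0$ is arbitrary. This is the required half-line. □

**Theorem 3.4.** *Let $g:\mathbb R^d\to\mathbb R$ be sublinear.*

*(i) If $g$ is strictly convex on some nondegenerate segment, every circuit with $N$ inputs and $s$ arithmetic gates is represented over $\mathcal K(g)$ in size $O(N+s)$. The same holds over $\mathcal L$ and over $\mathcal S$.*

*(ii) If $g$ is polyhedral, every system over $\mathcal K(g)$ that represents $a\mapsto a^{2^k}$ on $\mathbb R$ has at least $2^k$ unknowns, although this function needs only $k$ gates.*

*(iii) If $g$ is semialgebraic, exactly one of the hypotheses of (i) and (ii) holds.*

**Proof.** (i) Combine Lemma 3.1, Theorem 3.2 and Lemma 3.3.

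(ii) Add $z=1$. The solution set is a nonempty polyhedron $\{y\in\mathbb R^n:M(a)y\le b\}$, with $M$ affine in $a$. A minimal face of it contains a point obtained by solving a nonsingular square subsystem and setting the other coordinates to zero. By Cramer's rule, for $a\neq0$,
$$a^{2^k}=P_1(a)/P_2(a),\qquad P_2(a)\ne0,$$
where $(P_1,P_2)$ belongs to a finite list of pairs of polynomials of degree at most $n$. One pair occurs for infinitely many $a$. For this pair $P_1=a^{2^k}P_2$ identically, so $n\ge2^k$.

(iii) The hypotheses are clearly exclusive. The function $g$ is $C^2$ on a dense open semialgebraic set $O$, which has finitely many components [4]. If its Hessian does not vanish on $O$, there are rational $p\in O$ and $q$ with $q^T\nabla^2g(p)q>0$. For $q$ small, $g$ is strictly convex on $[p-q,p+q]$.

Otherwise $\nabla g$ takes finitely many values $\xi_1,\dots,\xi_r\in\partial g(0)$ on $O$. Since $g(v)=\langle\nabla g(v),v\rangle$, we have $g=\operatorname{Max}_i\langle\xi_i,\cdot\rangle$ on $O$, and by continuity everywhere. □

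Part (i) is a real counterpart of the simulation of Boolean computation by linear inequalities, due to Dobkin, Lipton and Reiss [6]. It extends the reduction of Tarasov and Vyalyi [18] to circuits with arbitrary real inputs and with intermediate sign tests.

For the remaining gates we need an exact Farkas lemma in which the right-hand side may be an unknown. Such lemmas are due to Ramana [15] for $\mathcal S$ and to Hu [8] for $\mathcal L$. We prove the form that we use, following the facial reduction argument of [5, 13].

**Lemma 3.5.** *Let $K\subset V$ be a product of Lorentz and semidefinite cones, $d=\dim V$, $A:\mathbb R^n\to V$ linear and $c\in\mathbb R^n$. The following propositions are equivalent:*

*(a) $\langle c,y\rangle\ge0$ whenever $Ay\in K$.*

*(b) There exist $u^s\in K$ and $z^s_k\in V$, for $1\le s\le d+1$ and $1\le k\le d$, such that, with $u^0=0$,*
$$u^{s-1}\pm z_k^s\in K,\qquad A^T\Big(u^s+\sum_k e_k\circ z_k^s\Big)=\begin{cases}0,&s\le d,\\ c,&s=d+1.\end{cases}\tag{2}$$

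**Proof.** $(b)\Rightarrow(a)$. Let $x=Ay\in K$, and suppose that $\langle x,u^{s-1}\rangle=0$. The numbers $\langle x,u^{s-1}\pm z_k^s\rangle$ are nonnegative with sum zero, so both vanish. By (J1), $x\circ z_k^s=0$, and hence $\langle x,e_k\circ z_k^s\rangle=0$. By induction, (2) gives $\langle x,u^s\rangle=0$ for $s\le d$. The last equation then gives $\langle c,y\rangle=\langle x,u^{d+1}\rangle\ge0$.

$(a)\Rightarrow(b)$. Suppose that the unknowns with indices below $s$ have been chosen, and put $F=F(u^{s-1})$. By the first part, $K\cap\operatorname{Im}A\subset F$.

Any $\eta\in F^+$ can be used as the argument of $A^T$ at step $s$. Indeed, by (J2), $\eta=v+u^{s-1}\circ b$ with $v\in K$. Write $b-e=\sum_k\beta_ke_k$ and put
$$u^s=v+u^{s-1},\qquad z_k^s=\beta_ku^{s-1}.$$
Then $u^s+\sum_ke_k\circ z_k^s=\eta$ and $F(u^s)=F\cap\eta^\perp$. Now multiply all the earlier unknowns by $1+\operatorname{Max}_k|\beta_k|$. This preserves their constraints and ensures $u^{s-1}\pm z_k^s\in K$.

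Let $s\le d$. If $\operatorname{Im}A$ meets $\operatorname{ri}F$, take $\eta=0$. Otherwise proper separation [16, Theorem 11.3] gives $\eta\in F^+\cap\operatorname{Ker}A^T$ with $\eta\notin F^\perp$, and the dimension of the face drops.

After $d$ steps, $\operatorname{Im}A$ meets $\operatorname{ri}F$ for $F=F(u^d)$. By [16, Corollary 16.3.2],
$$\operatorname{cl}A^TK=(A^{-1}K)^+=(A^{-1}F)^+=A^TF^+.\tag{3}$$
At the last step we can therefore take $\eta\in F^+$ with $A^T\eta=c$. □

Notice that (2) is a homogeneous system of polynomial size in the unknowns $(c,u,z)$, with the entries of $A$ as parameters.

**Lemma 3.6.** *Let $\mathcal K$ be $\mathcal L$ or $\mathcal S$. Each test or solution gate over $\mathcal K$ is represented by a system over $\mathcal K$ with rational constants, which can be constructed in time polynomial in the number of arguments.*

**Proof.** For the test gate, let $C=\{(y,w):Ay+wb\in K,\ w\ge0\}$ and consider
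$$(y,w)\in C,\qquad\gamma\ge0,\qquad(0,-\gamma)\in C^+,\qquad z=w+\gamma.$$
If $Ay+b\in K$ is compatible, then $\gamma=0$ and $w\ge0$ is arbitrary. If it is not, then $w=0$ throughout $C$, and $\gamma\ge0$ is arbitrary. In both cases we obtain the required half-line.

For the solution gate, let $y^*$ be the least-norm solution and $\rho=\|y^*\|$. Put
$$C=\{(y,z,t):\ Ay+zb\in K,\ z\ge0,\ \|y\|\le t\}$$
and consider
$$(y,z,t)\in C,\qquad(0,-t,z)\in C^+,\qquad w=y_i.\tag{4}$$
Pairing $(0,-t,z)$ with $(y^*,1,\rho)\in C$ gives $\|y\|\le t\le z\rho$. If $z=0$, then $y=0$. If $z>0$, then $y/z$ is a solution of norm at most $\rho$, so $y=zy^*$.

Conversely, every $(y',z',t')\in C$ satisfies $t'\ge\rho z'$. Hence $(0,-\rho,1)\in C^+$, and $z(y^*,1,\rho)$ solves (4) for every $z\ge0$.

In both systems, membership in $C^+$ is expressed by Lemma 3.5. If $\mathcal K=\mathcal S$, the Lorentz conditions are then rewritten as matrix inequalities. □

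**Theorem 3.7.** *Let $\mathcal K$ be $\mathcal L$ or $\mathcal S$. From a circuit with arithmetic, test and solution gates over $\mathcal K$ one can construct, in polynomial time, a system over $\mathcal K$ with rational constants that represents its function on its domain. Each input $a_i$ occurs in exactly two terms.*

**Proof.** Apply the construction of Theorem 3.2 with the cell (1) and the systems of Lemmas 3.3 and 3.6. □

We can now describe exactly the properties that admit an alternative theorem within these two classes.

**Theorem 3.8.** *Let $\mathcal K$ be $\mathcal L$ or $\mathcal S$, and let $X_N\subset\mathbb R^N$ for $N\ge1$. The following propositions are equivalent:*

*(a) A real algorithm with calls to $\mathcal K$ decides whether $a\in X_N$ in time polynomial in $N$.*

*(b) One can construct, in time polynomial in $N$, a system over $\mathcal K$ with rational constants and parameter $a\in\mathbb R^N$ which is compatible if and only if $a\in X_N$.*

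*(c) One can construct, in the same sense, a system which is compatible if and only if $a\notin X_N$.*

**Proof.** $(a)\Rightarrow(b),(c)$. Unfold the algorithm into a circuit that computes the indicator function of $X_N$ on $\mathbb R^N$, and apply Theorem 3.7. Adding $z=w=1$ gives (*b*). Adding $z=1$, $w=0$ gives (*c*).

$(b)\Rightarrow(a)$ and $(c)\Rightarrow(a)$. Construct the system, substitute $a$ and make one call. □

The equivalence of (*b*) and (*c*) already follows from [8, 15]. The new assertion is that (*a*) implies them. Even for algorithms without calls, it shows that second-order cone feasibility is hard for real polynomial time under reductions that only substitute the inputs into a fixed system. By Theorem 3.4(ii), linear systems cannot carry out the same simulation in polynomial size.

**Corollary 3.9.** *Suppose that one of the following holds:*

*(a) $\mathcal K=\mathcal L$ or $\mathcal K=\mathcal S$.*

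*(b) $\mathcal K=\mathcal K(g)$, where $g$ is a fixed nonpolyhedral sublinear function that is semialgebraic over $\mathbb Q$.*

*Then every language that is polynomial-time Turing reducible to $\operatorname{FEAS}(\mathcal K)$ is polynomial-time many-one reducible to it.*

**Proof.** (*a*) A real algorithm can simulate the oracle Turing machine on inputs in $\{0,1\}^N$. Apply Theorem 3.8 and substitute the input bits.

(*b*) The proof of Theorem 3.4(iii) and Lemma 3.1 give a cell with rational constants. By quantifier elimination, the three cones have fixed quantifier-free descriptions over $\mathbb Z$. The radius bound of [2] then gives a constant $c$ such that every compatible query of length at most $T$, $T\ge2$, has a solution with $|y_i|\le\rho=2^{2^{T^c}}$. The number $\rho$ is computed by $T^c$ squarings.

It therefore suffices to represent the gate, with arguments $(A,b,\rho)$ and $\rho>0$, that tests the bounded system. Use $z=w+\gamma$, with $w,\gamma\ge0$, and
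$$Ay+wb\in K,\qquad|y_i|\le\rho w,$$
$$\eta\in K^+,\qquad|(A^T\eta)_i|\le\sigma_i,\qquad\gamma+\langle\eta,b\rangle+\rho\sum_i\sigma_i\le0.$$
If the bounded system has a solution $\bar y$, then $w\ge0$ is arbitrary, and $\langle\eta,A\bar y+b\rangle\ge0$ forces $\gamma=0$. Otherwise $w=0$. Strict separation of $K$ from the compact set $\{Ay+b:|y_i|\le\rho\}$ then shows that $\gamma\ge0$ is arbitrary.

Now unfold the machine, padding each query to $T$ copies of each cone, and apply Theorem 3.2. □

In particular, the whole class $\mathrm P^{\mathrm{PosSLP}}$ studied in [1] is many-one reducible to second-order cone feasibility. By Theorem 3.8, this remains true for languages decided with exact second-order cone solutions as intermediate values.

The next corollary is a geometric form of the result, in which no coefficient depends on the input.

**Corollary 3.10.** *Let $\mathcal K$ be $\mathcal L$ or $\mathcal S$. Let $X$ be a subset of the unit sphere $S$ of $\mathbb R^N$ whose indicator function on $S$ is computed by a circuit over $\mathcal K$ of size $s$. Then $X=C\cap S$, where $C$ is a convex subset of the unit ball and is a projection of the solution set of a system over $\mathcal K$, without parameters, of size polynomial in $s$. If all the gates are arithmetic, the size is $O(s)$.*

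**Proof.** In the system of Theorem 3.7, regard $a$ as an unknown and replace the systems $W(a_i)$ by
$$U_i=\begin{pmatrix}1&a_i\\a_i&t_i\end{pmatrix}\succeq0,\qquad\sum_it_i=1.$$
Add $w=z$ and $\begin{pmatrix}z&1\\1&r\end{pmatrix}\succeq0$; the latter expresses $z>0$. Let $C$ be the projection of the solution set on $a$.

Since $a_i^2\le t_i$, the set $C$ lies in the unit ball. If $a\in C\cap S$, then $t_i=a_i^2$, so $W(a_i)$ holds. Thus $w=z>0$ implies $a\in X$.

Conversely, let $a\in X$. The proof of Theorem 3.2 gives a solution with $z=w=1$ and $U_i=\lambda U_{a_i}$ for $i\le N$, with a common large $\lambda$. Dividing it by $\lambda$ shows that $a\in C$. □

**Remark 3.11.** The systems constructed here fail Slater's condition by design, since each stored number is held in a proper face. The results concern exact formulations. They do not provide a polynomial-time algorithm for either feasibility problem.

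## 4. Optimality conditions

In this section we apply the preceding results to the hypotheses of the Kuhn-Tucker rule of [9].

At a feasible point of a multiobjective program, let $f_i$ and $g_j$ be the sublinear directional derivatives of the objectives and of the active inequality constraints. Let $h_k=\langle c_k,\cdot\rangle$ be the derivatives of the equality constraints, and let $Q$ be the tangent cone to the constraint set, assumed convex. Under the differentiability and extended Abadie hypotheses of [9, Theorem 4.1], at a local weak Pareto minimum the system
$$f(v)<0,\qquad g(v)\le0,\qquad h(v)=0,\qquad v\in Q\tag{5}$$
is incompatible. That theorem gives multipliers with a nonzero objective part if the *multiplier cone*
$$D=\operatorname{cone}\operatorname{co}\Big(\bigcup_j\partial g_j(0)\Big)+\operatorname{lin}\{c_k\}-Q^+\tag{6}$$
is closed. A sufficient condition for closedness is the Slater condition
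$$\exists v:\qquad g(v)<0,\qquad h(v)=0,\qquad v\in\operatorname{ri}Q.\tag{7}$$

We consider two classes of data.

- *Euclidean data* ($\mathcal K=\mathcal L$): each $f_i$ and $g_j$ has the form $\|Bv\|+\langle b,v\rangle$.
- *Spectral data* ($\mathcal K=\mathcal S$): each has the form $\lambda_{\max}(Bv)$, with $B$ a linear map into symmetric matrices.

In both cases $Q=\{v:A_0v\in K_0\}$, where $K_0\subset V_0$ is a product of cones of $\mathcal K$. Put $A_jv=(-\langle b_j,v\rangle,B_jv)$ in the first case and $A_j=-B_j$ in the second. For the corresponding cone $K_j\in\mathcal K$,
$$g_j(v)\le0\iff A_jv\in K_j,\qquad\operatorname{cone}\partial g_j(0)=-A_j^TK_j.\tag{8}$$

A *facial reduction step* for $Ay\in K$ replaces a face $F$ by $F\cap\eta^\perp$, where $\eta\in F^+\cap\operatorname{Ker}A^T$. The *singularity degree* $\operatorname{sd}(A)$, a notion due to Sturm [17], is the least number of steps leading from $K$ to a face whose relative interior meets $\operatorname{Im}A$. This face is the smallest one containing $K\cap\operatorname{Im}A$, and we denote it by $F_{\min}$.

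**Lemma 4.1.** *Let $K\subset V$ be a product of cones of $\mathcal K$, where $\mathcal K$ is $\mathcal L$ or $\mathcal S$. A real algorithm with calls to $\mathcal K$ computes from $A$, in polynomial time, the number $\operatorname{sd}(A)$ and a point $u\in K$ with $F(u)=F_{\min}$. For this point,*
$$\operatorname{cl}A^TK=A^TK+A^T(u\circ V).\tag{9}$$

**Proof.** Let $d=\dim V$ and $u_0=0$. In round $i=1,\dots,d$, start with $u=u_{i-1}$ and repeat the following operation $d$ times. Compute $\kappa(u)$ by linear algebra, and test the system
$$v\in K,\qquad b\in V,\qquad A^T(v+u_{i-1}\circ b)=0,\qquad\langle v,\kappa(u)\rangle=1.\tag{10}$$
If it is compatible, add to $u$ the component $v$ of its least-norm solution. Let $u_i$ be the final value of $u$.

Each successful test lowers $\dim F(u)$, so (10) is incompatible for $u=u_i$. Put $Y_i=F(u_{i-1})^+\cap\operatorname{Ker}A^T$. By (J2), every $\eta\in Y_i$ has the form $v+u_{i-1}\circ b$ with $v\in K$. The incompatibility of (10) gives $v\perp\kappa(u_i)$, and hence $v\perp F(u_i)$. Therefore
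$$F(u_i)\subset F(u_{i-1})\cap\eta^\perp\qquad\forall\eta\in Y_i.\tag{11}$$
Equality holds when $\eta$ is the sum of the vectors $v+u_{i-1}\circ b$ found in the round. So each round is one facial reduction step.

Let $F_i'=F_{i-1}'\cap\eta_i^\perp$ be any sequence of steps starting from $K$. If $F(u_{i-1})\subset F_{i-1}'$, then $\eta_i\in Y_i$, and (11) gives $F(u_i)\subset F_i'$. Thus no sequence reaches $F_{\min}$ sooner than ours.

By proper separation, round $i$ contains a successful test exactly when $F(u_{i-1})\ne F_{\min}$. Hence $\operatorname{sd}(A)$ is the number of such rounds, and $F(u_d)=F_{\min}$. Formula (9) follows from (3) and (J2). □

Formula (9) shows that $A^TK$ is closed exactly when it contains $A^TF_{\min}^\perp$. This is a form of Pataki's criterion [12].

**Theorem 4.2.** *Fix the dimensions of the Euclidean (resp. spectral) data. In time polynomial in these dimensions one can construct a system over $\mathcal L$ (resp. $\mathcal S$), with the real data as parameters, which is always compatible. In every solution, specified unknowns give:*

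*(i) the value $1$ if $D$ is closed, and $0$ otherwise;*

*(ii) when $D$ is not closed, a vector $c\in\operatorname{cl}D\setminus D$;*

*(iii) the value $1$ if (7) holds, and $0$ otherwise.*

*There is likewise a system with parameter $A$ that gives $\operatorname{sd}(A)$.*

**Proof.** By Theorem 3.7, applied to each output with $z=1$, it suffices to compute these quantities in polynomial time by a real algorithm with calls.

Apply Lemma 4.1 to $A_0$, obtaining $\bar u$. Then $Q^+=A_0^TK_0+A_0^T(\bar u\circ V_0)$. By (6) and (8),
$$-D=\sum_{j\ge0}A_j^TK_j+\operatorname{lin}\{c_k\}+A_0^T(\bar u\circ V_0).$$
The last two summands are generated, as cones, by the vectors $\pm c_k$ and $\pm A_0^T(\bar u\circ e_l)$. Hence $-D=\tilde A^T\tilde K$, where $\tilde K\subset\tilde V$ is the product of the $K_j$ and an orthant, and $\tilde A$ has been computed.

Apply Lemma 4.1 to $\tilde A$, obtaining $\tilde u$. By (9),
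$$\operatorname{cl}D=D+\tilde A^T(\tilde u\circ\tilde V).$$
So the convex cone $D$ is closed if and only if it contains the $2\dim\tilde V$ vectors $\pm\tilde A^T(\tilde u\circ e_l)$. Each membership is decided by one test. This gives (i), and the first vector that fails gives (ii).

By [16, Theorem 6.7], $\operatorname{ri}Q=A_0^{-1}(\operatorname{ri}F(\bar u))$. Using homogeneity, (7) is therefore equivalent to the compatibility of
$$g_j(v)\le-1\ \ \forall j,\qquad h(v)=0,\qquad A_0v-\kappa(\bar u)\in K_0\cap\bar u^\perp.$$
This gives (iii). The last assertion follows directly from Lemma 4.1. □

The vector in (ii) is an explicit counterexample to the multiplier rule. The function $-\langle c,\cdot\rangle$ attains its minimum at $0$ on the cone $\{v\in Q:g(v)\le0,\ h(v)=0\}$, whose polar is $\operatorname{cl}D$. Nevertheless, the Kuhn-Tucker condition $0\in-c+D$ fails.

**Theorem 4.3.** *For rational Euclidean (resp. spectral) data, each of the following decision problems is polynomial-time many-one equivalent to $\operatorname{FEAS}(\mathcal L)$ (resp. $\operatorname{FEAS}(\mathcal S)$):*

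*(a) System (5) is compatible.*

*(b) The Slater condition (7) holds.*

*(c) The multiplier cone $D$ is closed.*

*(d) Given $A$ and $k$, $\operatorname{sd}(A)\le k$. The same is true with $\ge$ or $=$ in place of $\le$.*

**Proof.** Problem (*a*) is a feasibility problem, because $f(v)<0$ may be replaced by $f_i(v)\le-1$. Problems (*b*), (*c*) and (*d*) reduce to feasibility by Theorem 4.2: substitute the data and impose the desired condition on the output.

We turn to the converse reductions, in which $Q$ is the whole space and there are no equalities.

(*a*) The system $Ay+b\in K$ is compatible if and only if $-\gamma<0$, $Ay+\gamma b\in K$ is compatible. The latter has the form (5).

(*b*) Meiburg [11, Section 5.1, Proposition 1] proves that rational feasibility and rational strict feasibility are polynomial-time many-one equivalent, both for semidefinite and for second-order cone systems. After homogenization, strict feasibility asks for $v$ with $g_j(v)<0$ for all $j$.

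(*c*) Given such an instance of (*b*), consider the following functions of $(v,t,w,r)$:
$$g_j(v)+t\quad\text{for each }j,\qquad\quad\|(t-r,2w)\|-t-r=\lambda_{\max}\left(-2\begin{pmatrix}t&w\\w&r\end{pmatrix}\right).$$
They belong to the same class of data. Let $D'$ be their multiplier cone.

If $g(v)<0$ for some $v$, all these functions are negative for $w=0$ and small $t=r>0$. Then $D'$ is closed by [9, Theorem 3.5 and Proposition 3.6].

Otherwise, every point at which they are all nonpositive has $t=0$, and hence $w=0$. The unit vector $e_w$ of the coordinate $w$ therefore belongs to $\operatorname{cl}D'$. On the other hand, the $(w,r)$ components of an element of $D'$ have the form $(2\eta_2,-\eta_1-\mu)$ with $\|\eta\|\le\mu$. If the second component vanishes, so does the first. Thus $e_w\notin D'$, and $D'$ is not closed.

(*d*) Strict feasibility of $Ay\in K$ is equivalent to $\operatorname{sd}(A)\le0$ and to $\operatorname{sd}(A)=0$. Its negation is $\operatorname{sd}(A)\ge1$, and feasibility is equivalent to its complement by Corollary 3.9. □

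**Remark 4.4.**

(1) Conditions (*b*) and (*c*) are conditions (17) and (13) of [9]. For rational data in these two classes, the more general hypothesis is thus no harder to check than the more restrictive one, up to polynomial-time reductions.

(2) For real data we have proved only the reductions to feasibility, not the full equivalence. They apply to each property and to its negation, so closedness and the three problems in (*d*) belong to $\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$.

(3) Pataki [14, Section 3] asks about the complexity of the three problems in (*d*) in the Turing model, and of the versions with $\ge$ and $=$ in the real model. Theorem 4.3 shows that in the Turing model they have exactly the complexity of semidefinite feasibility, and (2) gives a bound in the real model. A compatible nonhomogeneous system is covered by replacing its affine space by its linear span, which leaves the facial reduction steps unchanged.

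## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen: On the complexity of numerical analysis, SIAM J. Comput. 38 (2009) 1987–2006.

[2] S. Basu, M.-F. Roy: Bounding the radii of balls meeting every connected component of semi-algebraic sets, J. Symbolic Comput. 45 (2010) 1270–1279.

[3] L. Blum, F. Cucker, M. Shub, S. Smale: Complexity and Real Computation, Springer, New York (1998).

[4] J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry, Springer, Berlin (1998).

[5] J. M. Borwein, H. Wolkowicz: Regularizing the abstract convex program, J. Math. Anal. Appl. 83 (1981) 495–530.

[6] D. Dobkin, R. J. Lipton, S. Reiss: Linear programming is log-space hard for P, Inform. Process. Lett. 8 (1979) 96–97.

[7] J. Faraut, A. Korányi: Analysis on Symmetric Cones, Clarendon Press, Oxford (1994).

[8] H. Hu: An exact dual for second-order cone programming using only Lorentz-cone constraints, arXiv:2609.06757 (2026).

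[9] B. Jiménez, V. Novo: Alternative theorems and necessary optimality conditions for directionally differentiable multiobjective programs, J. Convex Anal. 9(1) (2002) 97–116.

[10] M. Liu, G. Pataki: Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, Math. Program. 167 (2018) 435–480.

[11] A. Meiburg: $\exists\mathbb R\subseteq\mathsf{CH}$, arXiv:2610.10514 (2026).

[12] G. Pataki: On the closedness of the linear image of a closed convex cone, Math. Oper. Res. 32 (2007) 395–412.

[13] G. Pataki: Strong duality in conic linear programming: facial reduction and extended duals, arXiv:1301.7717 (2013).

[14] G. Pataki: Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors, arXiv:2607.12942 (2026).

[15] M. V. Ramana: An exact duality theory for semidefinite programming and its complexity implications, Math. Program. 77 (1997) 129–162.

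[16] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[17] J. F. Sturm: Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000) 1228–1248.

[18] S. P. Tarasov, M. N. Vyalyi: Semidefinite programming and arithmetic circuit evaluation, Discrete Appl. Math. 156 (2008) 2070–2078.
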